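# Optimal Learners for Top-$k$ Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized linear classifier ranks all labels, and it is often judged by whether the correct label is among the first $k$. For $k=1$, Daniely and Shalev-Shwartz showed that the sample complexity depends on the dimension $d$ but not on the number of labels. Their argument relies on convexity, which fails for every $k\ge2$. We show that the conclusion nevertheless survives. For $k\ge2$ the optimal sample complexity is
$$\Theta\left(\frac{d\log\min\{k,1/\epsilon\}+\log(1/\delta)}{\epsilon}\right),$$
however many labels there are. In contrast to the case $k=1$, an optimal learner must be improper: for learners that output a weight vector, the sample complexity is the same expression with *max* in place of *min*. We also determine the optimal sample complexity for every longer output list, and for margin based classes. Finally, we show that in dimension $d$ proper learners catch up once their lists have length of order $dk$, and not before.

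## 1 Introduction

A generalized linear classifier gives the label $y$ on the instance $x$ the score $\langle w,\Psi(x,y)\rangle$, where $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^d$ is a fixed feature map. In retrieval, parsing and speech recognition the label set $\mathcal Y$ is huge, and the output is commonly a list of the $k$ highest scoring labels. The list is correct if it contains the true label.

For $k=1$ these classes are well understood. Daniely and Shalev-Shwartz (2014) proved that some empirical risk minimizers need order $d\log|\mathcal Y|$ examples. They also gave a compression scheme of size $d$, which avoids the factor $\log|\mathcal Y|$. This saving matters in structured prediction, where $\log|\mathcal Y|$ is proportional to the length of the output. Their scheme is proper, and the analysis of stable compression by Bousquet et al. (2020) gives it the optimal sample complexity $O((d+\log(1/\delta))/\epsilon)$.

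The scheme works because the vectors that rank a given label first form a convex set. The vectors that rank it among the first two do not. This raises two questions.

1. Is the sample complexity of top-$k$ linear prediction still independent of the number of labels? If so, how does it depend on $k$?
2. Can an optimal learner still output a weight vector?

To our knowledge these questions have not been studied. Uniform convergence gives the bound $O((d\log(|\mathcal Y|/\epsilon)+\log(1/\delta))/\epsilon)$. The norm based bounds of Lei et al. (2019) for the top-$k$ SVM of Lapin et al. (2015) also grow with $|\mathcal Y|$. Yang and Koyejo (2020) show that minimizing cross entropy can miss a perfect top-$k$ linear predictor.

The general theory of list learning does not settle the questions either. Charikar and Pabbaraju (2023) characterize list learnability by the $k$-DS dimension $D$, and Pabbaraju (2026) proves the bound $O((D+\log(1/\delta))/\epsilon)$. We know of no earlier bound on $D$ for these classes that is free of $|\mathcal Y|$. Moreover, $D$ can be at least $k\lfloor d/3\rfloor$ (Appendix C.1), so this bound is at best linear in $k$.

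We answer both questions, in dimension $d$ and under a margin condition with squared norm $R$. For $k\ge2$, $d\ge5$ and $R\ge20$, the worst case sample complexity is $\Theta((\Phi+\log(1/\delta))/\epsilon)$, with $\Phi$ as follows.

| | all learners | proper learners |
|---|---|---|
| dimension $d$ | $d\log\min\{k,1/\epsilon\}$ | $d\log\max\{k,1/\epsilon\}$ |
| margin parameter $R$ | $R\log\min\{k,1/\epsilon\}$ | $R\log k$ |

Daniely and Shalev-Shwartz separated proper from improper learning by a specially built Cantor class. The table shows that the separation occurs for linear predictors themselves, as soon as two guesses are allowed. At fixed accuracy, an improper learner needs $O(d)$ examples for every $k$, while a proper one needs $\Omega(d\log k)$. We prove these results in a more general form, in which the learner may output $\ell\ge k$ labels.

**Basic definitions:** The label set $\mathcal Y$ is finite but arbitrary. We make the usual measurability assumptions, which are vacuous for countable $\mathcal X$. The *bag* of an example $(x,y)$ is the multiset
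$$Z(x,y)=\{\Psi(x,y)-\Psi(x,y'):y'\ne y\}.$$
A vector $w$ *violates* $z$ if $\langle w,z\rangle\le0$. We write $v(w,Z)$ for the number of members of $Z$ that $w$ violates, and set
$$\mathrm{Top}_\ell(w,x)=\{y:v(w,Z(x,y))<\ell\}.$$
This list has at most $\ell$ labels. Ties count against a label, as in Daniely and Shalev-Shwartz (2014).

A sample is *$k$-realizable* if some $w^*$, called a *witness*, satisfies $y\in\mathrm{Top}_k(w^*,x)$ on all its examples. A distribution on $\mathcal X\times\mathcal Y$ is $k$-realizable if some $w^*$ satisfies this almost surely. The label need not be a function of the instance.

A learner, which may be randomized, outputs a map $L$ from instances to lists of at most $\ell$ labels. The error of $L$ is $\Pr(y\notin L(x))$. The learner is *proper* if $L$ always has the form $\mathrm{Top}_\ell(w,\cdot)$.

Fix $1\le k\le\ell$. Let $m_d(\epsilon,\delta)$ be the least $m$ with the following property: for every $\mathcal X$, $\mathcal Y$ and $\Psi$ with range in $\mathbb R^d$, some learner that sees $m$ examples has error at most $\epsilon$ with probability at least $1-\delta$, on every $k$-realizable distribution. Define $m_d^{\rm prop}$ in the same way with proper learners. The list lengths enter through
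$$g=\ell-k+1,\qquad \gamma=g/\ell .$$
We call $\gamma$ the *slack*. It equals $1/k$ when $\ell=k$, and exceeds $1/2$ when $\ell\ge2k$. Throughout, $\epsilon\le1/64$, $\delta\le1/4$, and all implied constants are absolute.

## 2 Proper learners are suboptimal for every $k\ge2$

**Theorem 1.** *Let $1\le k\le\ell$.*

- *For every $d$,* $\;m^{\rm prop}_d(\epsilon,\delta)=O\left(\frac{d\log(1/(\gamma\epsilon))+\log(1/\delta)}{\epsilon}\right)$.
- *For $d\ge3$,* $\;m^{\rm prop}_d(\epsilon,\delta)=\Omega\left(\frac{d\log(2/\gamma)+\log(1/\delta)}{\epsilon}\right)$.
- *Let $k\ge2$ and $r=\lceil\ell/(k-1)\rceil$. For $d\ge2r+1$,* $\;m^{\rm prop}_d(\epsilon,\delta)=\Omega\left(\frac{d\log(1/\epsilon)}{r^2\epsilon}\right)$.

The bounds match when $k\ge2$, the ratio $\ell/k$ is bounded, and $d\ge2r+1$. For $\ell=k\ge2$ we have $r=2$, and we obtain the entry in the table.

The upper bound is proved in Section 3.1, where it serves as the first step toward the optimal learner. The lower bounds are proved in Appendices C and D. Their ideas are as follows.

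When $k=1$, an example forces $w$ *into* a convex set. For larger $k$, one example can force $w$ *out of* a polygon with $1/\gamma$ sides. A proper learner must then commit to one of the sides. We index the sides by bit strings, as in the first Cantor class of Daniely et al. (2011). Committing to a side then means predicting $\log_2(1/\gamma)$ bits, and the other examples test these bits one at a time.

For the third part we place $N$ witnesses on a moment curve. We construct $N^{O(r)}$ examples such that every vector errs on at least one of them, even with lists of length $\ell$. Each witness, with lists of length $k$, errs on only one. A proper learner must find the example that is missing from the distribution. This is a coupon collector problem, as in the lower bounds of Bousquet et al. (2020).

## 3 An optimal learner for dimension based classes

**Theorem 2.** *For all $1\le k\le\ell$ and $d\ge3$,*
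$$m_d(\epsilon,\delta)=\Theta\left(\frac{d\log\frac{2}{\max\{\gamma,\epsilon\}}+\log\frac1\delta}{\epsilon}\right).$$

This section proves the upper bound. We first remove the dependence on $|\mathcal Y|$ by compression. We then use this to learn a menu of $4k$ labels, and finally shorten the menu by a vote. Passing through a menu follows Brukhim et al. (2022).

We use two standard kinds of guarantee. A learner has *leave-one-out bound* $K$ if its output distribution does not depend on the order of the sample and, on every $k$-realizable sample,
$$\sum_i\Pr(\text{it errs on example } i\text{ when trained on the others})\le K.$$
It has *mistake bound* $K$ if this inequality holds with "the preceding examples" in place of "the others". No symmetry is required in that case. Either guarantee yields sample complexity $O((K+\log(1/\delta))/\epsilon)$, and the conversion preserves properness (Lemma 10).

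### 3.1 Compressing to a few candidates

A witness violates up to $k-1$ vectors in each bag. If we knew which ones, we could delete them and apply the scheme for $k=1$. Naming them directly would cost about $\log|\mathcal Y|$ bits each. The next lemma shows that $d\log_2(ek)$ bits suffice in total. Its counting step is the sampling argument of Clarkson and Shor (1989), which Matoušek (1995) used for optimization with few violated constraints.

**Lemma 3.** *Fix $k$. One can assign to every collection of at most $d$ bags a set of at most $(ek)^d$ vectors, called its candidates, so that the following holds. For all bags $Z_1,\dots,Z_m$ and every $w^*$, some collection of at most $d$ of these bags has a candidate $w$ such that*
$$v(w^*,Z_i)<k\ \Longrightarrow\ v(w,Z_i)<k\qquad\text{for all }i.$$

**Proof.** For a finite multiset $A$ of vectors, let $\omega(A)$ be the shortest $w$ with $\langle w,z\rangle\ge1$ for all $z\in A$, if such a $w$ exists. It is unique. By the optimality conditions, it is a nonnegative combination of vectors whose constraints are tight. By Carathéodory's theorem for cones, $d$ of these vectors suffice. Hence $\omega(A)=\omega(B)$ for some $B\subseteq A$ with $|B|\le d$.

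Let $U$ be the disjoint union of at most $d$ bags. Call $w$ a candidate if $w=\omega(B)$ for some $B\subseteq U$ with $|B|\le d$, and at most $d(k-1)$ members $z$ of $U$ have $\langle w,z\rangle<1$.

To count the candidates, form $T\subseteq U$ by keeping each member independently with probability $1/k$. Fix a candidate $w=\omega(B)$. The probability that $T$ contains $B$, and contains no $z$ with $\langle w,z\rangle<1$, is at least
$$k^{-d}(1-1/k)^{d(k-1)}\ge(ek)^{-d},$$
where $0^0=1$. On this event $\omega(T)=w$. The events belonging to different candidates are therefore disjoint, so there are at most $(ek)^d$ candidates.

Now let $w^*$ be given. From each bag with $v(w^*,Z_i)<k$, take the vectors that $w^*$ does not violate, and let $A$ be the resulting multiset. A multiple of $w^*$ is feasible for $A$. Thus $w=\omega(A)$ exists and equals $\omega(B)$ for some $B\subseteq A$ with $|B|\le d$. Each of these bags has at most $k-1$ members with $\langle w,z\rangle<1$. So $w$ has the required property, and it is a candidate of the bags that meet $B$. ∎

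**Proof of the first part of Theorem 1.** We reduce $k$ by thinning the bags. Set
$$\rho=\min\left\{1,\frac{64}{\ell\gamma^2\epsilon}\right\},\qquad k'=\lceil\rho(\ell-g/2)\rceil\le\left\lceil\frac{64}{\gamma^2\epsilon}\right\rceil .$$
From each bag $Z$, form $Z'$ by keeping each member independently with probability $\rho$. Say that $w$ *fails* on $Z'$ if $v(w,Z')\ge k'$.

The variable $v(w,Z')$ is binomial with parameters $v(w,Z)$ and $\rho$. If $v(w,Z)\le k-1=\ell-g$, Chebyshev's inequality bounds the probability of failure by
$$\frac{\rho(1-\rho)\ell}{(\rho g/2)^2}=\frac{4(1-\rho)}{\rho\ell\gamma^2}\le\frac\epsilon{16}.$$
If $v(w,Z)\ge\ell$, the same computation for $\ell$ of the violated vectors shows that $w$ fails with probability at least $1-\epsilon/16$. So the witness fails on a random thinned bag with probability at most $\epsilon/16$. Any $w$ whose $\ell$-list has error above $\epsilon$ fails with probability at least $15\epsilon/16$.

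The learner thins its $m\ge2d$ bags and lists the candidates, with parameter $k'$, of all collections of at most $d$ of them. It returns a candidate with the fewest failures on the sample. By Lemma 3, this candidate has no more failures than the witness.

By Chernoff's bound, the witness has at most $\epsilon m/8$ failures except with probability $e^{-\epsilon m/48}$. A candidate is independent of the bags outside its collection, and there are at least $m/2$ of these. So a candidate with error above $\epsilon$ has more than $\epsilon m/8$ failures except with probability $e^{-\epsilon m/48}$. The learner therefore has error above $\epsilon$ with probability at most
$$\left(1+(em/d)^d(ek')^d\right)e^{-\epsilon m/48}.$$
This is at most $\delta$ for some $m=O((d\log(k'/\epsilon)+\log(1/\delta))/\epsilon)$. ∎

### 3.2 A menu of $4k$ labels

We now use the preceding bound at constant accuracy. The relevant facts about one-inclusion graphs are recalled in Appendix B.

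**Lemma 4.** *There is a learner with lists of length $4k$ and leave-one-out bound $O(d)$.*

**Proof.** For a sequence of $n$ instances, let $V\subseteq\mathcal Y^n$ be the set of its $k$-realizable labelings. We first bound the $4k$-DS dimension of $V$.

Suppose that the projection of $V$ on $D$ coordinates contains a $4k$-pseudo-cube $F$. Regard these coordinates as distinct instances, with the uniform distribution, and label them by a uniformly random member of $F$. After at most $D/2$ examples, a fresh instance is unseen with probability at least $1/2$. Even given all the other labels, its label is uniform on more than $4k$ values. So every learner with lists of length $2k$ has expected error at least $1/4$. By the first part of Theorem 1, some such learner has expected error at most $1/32$ after $O(d)$ examples. Hence $D=O(d)$.

The learner arranges the training instances and the test instance in a uniformly random order, and marks the lines of the corresponding $V$ as in Theorem 8. The training labels determine a line in the direction of the test instance. The learner outputs the test labels of the marked members of this line. For each fixed order of a whole sample there are $O(d)$ leave-one-out errors. Averaging over the order proves the lemma. ∎

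### 3.3 The sharpened vote

Fix a menu $\mathcal M(x)$ of at most $4k$ labels for every $x$. In this subsection, examples with $y\notin\mathcal M(x)$ are discarded, and errors on them are not counted. Bags are formed using only labels $y'\in\mathcal M(x)$. This preserves realizability.

Voting is the standard way to remove a factor $\log(1/\epsilon)$, but a majority of lists can be nearly twice as long as the lists themselves. We instead include with certainty every label that the voters rarely miss. We make room for these labels by doubling the probability of missing the others. Put
$$h=\lceil g/4\rceil,\qquad \ell'=k+2h-2,\qquad\theta=\gamma/8 .$$
Then $\ell+1-\ell'>g/2$, and in particular $k\le\ell'\le\ell$.

> **Algorithm 1 (sharpened vote).**
>
> 1. For each subsample $T$, choose a witness $w_T$ of its $k$-realizability, depending only on the multiset $T$.
> 2. For $y\in\mathcal M(x)$, let $\mu(x,y)=\Pr_T\big(v(w_T,Z(x,y))\ge\ell'\big)$, where $T$ is a uniformly random subsample.
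> 3. Set $q(x,y)=1$ if $\mu(x,y)<\theta$, and $q(x,y)=\max\{0,1-2\mu(x,y)\}$ otherwise.
> 4. Draw $u$ uniformly from $[0,1)$. Given $x$, lay half-open intervals of lengths $q(x,y)$ end to end, starting at $0$. Output the labels whose intervals meet $u+\mathbb Z$.

**Lemma 5.** *Algorithm 1 outputs lists of length at most $\ell$, and has leave-one-out bound $O(d\log(2/\gamma))$.*

The proof applies uniform convergence only to the examples that are missed often. This idea comes from the analysis of binary majority votes by Aden-Ali et al. (2024). Larsen (2023) proved that bagging is optimal in the binary case.

**Proof.** *Length.* Fix $x$. It suffices to show that $\sum_yq(x,y)\le\ell$. Let $s$ be the number of labels with $q(x,y)>0$. We may assume that $s\ge\ell+1$. Each of these labels satisfies
$$q(x,y)\le2(1-\mu(x,y))-(1-2\theta).$$
Every voter lists at most $\ell'$ labels, so $\sum_y(1-\mu(x,y))\le\ell'$. Since $2\theta(\ell+1)\le g/2$,
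$$\sum_yq(x,y)\le2\ell'-(\ell+1)(1-2\theta)\le2\ell'-(\ell+1)+g/2<\ell'\le\ell .$$

*Errors.* Fix a realizable sample with bags $Z_1,\dots,Z_n$, and let $T$ be a uniformly random subset of $[n]$. Let $\mu_i$ be the value of $\mu$ at example $i$ when the algorithm is trained on the others. If $i\in T$ then $v(w_T,Z_i)<k$, so
$$\mu_i=\Pr\big(v(w_T,Z_i)\ge\ell'\mid i\notin T\big)=2\Pr\big(v(w_T,Z_i)\ge\ell'\big).$$
Let $I=\{i:\mu_i\ge\theta\}$ and $\Lambda=\sum_{i\in I}\mu_i$. A label is listed with probability exactly $q(x,y)$, so the leave-one-out sum is at most $2\Lambda$. Also $\Lambda\le|I|\le8\Lambda/\gamma$. We may assume that $|I|>d$.

The bags indexed by $I$ contain at most $4\ell|I|$ vectors, and $h\ge\gamma\ell/4$. By Theorem 9 there is a set $\mathcal N$ of at most $(C|I|/(\gamma d))^d$ vectors such that every $w$ has some $w'\in\mathcal N$ with
$$\sum_{i\in I}|v(w,Z_i)-v(w',Z_i)|\le hd .$$
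For $w'\in\mathcal N$, define $A(w')=\{i\in I:v(w',Z_i)\ge k+h-1\}$.

Let $w'_T\in\mathcal N$ approximate $w_T$, and write $A_T=A(w'_T)$. For all but at most $d$ indices in $I$, the two violation counts differ by at most $h-1$. Consequently,
$$|A_T\cap T|\le d,\qquad\big|\{i\in I:v(w_T,Z_i)\ge\ell'\}\big|\le|A_T|+d .$$
For a fixed set $A$ we have $\mathbb E\big[(4/3)^{|A|}2^{-|A\cap T|}\big]=1$. Summing over $\mathcal N$ gives $\mathbb E(4/3)^{|A_T|}\le2^d|\mathcal N|$. By Jensen's inequality, for an absolute constant $C'$,
$$\Lambda\le2\,\mathbb E|A_T|+2d\le C'd\ln\frac{C'|I|}{\gamma d}\le C'd\ln\frac{8C'\Lambda}{\gamma^2d}.$$
Solving for $\Lambda/d$ gives $\Lambda=O(d\log(2/\gamma))$. ∎

### 3.4 PAC optimality

By Lemmas 4 and 10, we can learn a menu of error at most $\epsilon/2$. We then apply Lemmas 5 and 10 to a fresh sample, with accuracy $\epsilon/2$. Altogether this uses
$$O\left(\frac{d\log(2/\gamma)+\log(1/\delta)}{\epsilon}\right)\tag{1}$$
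examples. This proves the upper bound of Theorem 2 when $\gamma\ge\epsilon$.

When $\gamma<\epsilon$, the learner creates its own slack. Let $\epsilon'=\epsilon/16$ and $\ell^+=\lfloor(1+\epsilon')\ell\rfloor$. The slack of $\ell^+$ is at least $(\ell^+-\ell+1)/\ell^+\ge\epsilon'/2$. Use (1) to learn lists of length $\ell^+$ with error $\epsilon'$. Then choose $\ell$ of the $\ell^+$ positions uniformly at random, and keep those positions in every list. The mean error is at most $2\epsilon'$, and Lemma 10(a) selects a choice of positions with error at most $\epsilon$. This completes the proof of the upper bound.

## 4 Long lists and large margins

### 4.1 When proper learners catch up

By Theorem 1, proper learners need $\omega(1/\epsilon)$ examples as $\epsilon\to0$ whenever $\ell\le\lfloor(d-1)/2\rfloor(k-1)$. Roughly doubling this length removes the loss.

**Theorem 6.** *If $\ell>d(k-1)$, then* $m_d^{\rm prop}(\epsilon,\delta)=O\left(\frac{d+\log(1/\delta)}{\epsilon}\right)$.

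The learner replaces the set of vectors that fit an example by its convex hull. By Carathéodory's theorem, this multiplies the number of violations by at most $d$. The proof is in Appendix D.2.

### 4.2 Margin based classes

Now let the range of $\Psi$ lie in the unit ball of a Euclidean space of arbitrary dimension. We require the witness to satisfy $\|w^*\|^2\le R$, and $\langle w^*,z\rangle\ge1$ for all but at most $k-1$ members $z$ of each bag. Let $\bar m_R$ and $\bar m_R^{\rm prop}$ be the resulting worst case sample complexities.

**Theorem 7.** *For all $1\le k\le\ell$ and $R\ge20$,*

- $\bar m_R(\epsilon,\delta)=\Theta\left(\frac{R\log(2/\max\{\gamma,\epsilon\})+\log(1/\delta)}{\epsilon}\right)$,
- $\bar m^{\rm prop}_R(\epsilon,\delta)=\Theta\left(\frac{R\log(2/\gamma)+\log(1/\delta)}{\epsilon}\right)$.

Thus, with a margin, lists of length $2k$ already make proper learners optimal. The upper bound comes from a perceptron that branches over its possible updates. We weight the branches by the technique of Auer and Long (1999). The proof is in Appendix D.3.

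## A Agnostic learning, efficiency and open questions

Lemma 3 does not assume realizability. Take $\ell=k$ and choose the candidate with the fewest training errors. By Hoeffding's inequality and a union bound, its excess top-$k$ error on any distribution is $O\big(\sqrt{(d\log(ekm/d)+\log(1/\delta))/m}\big)$ for $m\ge2d$. So the agnostic sample complexity is also independent of $|\mathcal Y|$. We do not know its exact logarithmic factors.

Our learners are not efficient in general, and for $\ell=k$ this is probably unavoidable. Consider an intersection of $k$ halfspaces with normals $w_1,\dots,w_k$, with no mass on their boundaries. Score the label $j\in[k]$ by $\langle w_j,x\rangle$, and the label $0$ by zero. Label points inside the intersection uniformly from $[k]$, and label the other points $0$. This distribution is $k$-realizable. If $L$ has error $\epsilon$, the test "$0\notin L(x)$" recognizes the intersection with error at most $k\epsilon$. Learning intersections of polynomially many halfspaces is hard under lattice assumptions (Klivans and Sherstov, 2009).

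Two questions remain. How long must the lists be for efficient learning? And what is the exact proper sample complexity when $1\ll\ell/k\ll d$? In that range our bounds on the coefficient of $\log(1/\epsilon)$ differ by a factor of order $(\ell/k)^2$.

## B Background

### B.1 One-inclusion graphs and packing

Let $V\subseteq\mathcal Y^n$. A *line* in direction $i$ is a maximal subset of $V$ whose members agree outside coordinate $i$. A nonempty set is an *$s$-pseudo-cube* if all its lines have more than $s$ members. The *$s$-DS dimension* of $V$ is the largest $D$ such that some projection of $V$ on $D$ coordinates contains an $s$-pseudo-cube.

**Theorem 8** (the density theorem of Pabbaraju, 2026, with the orientation lemma of Hanneke et al., 2026). *If $V$ has $s$-DS dimension at most $D$, one can mark at most $s$ members of every line so that each member of $V$ is unmarked in at most $D$ of its $n$ lines.*

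**Theorem 9** (Haussler, 1995). *Let $P\subseteq\{0,1\}^n$ have VC dimension at most $d$, and let $\Delta>0$. Some subset of $P$ of size at most $(C\max\{1,n/\Delta\})^d$ contains a point within Hamming distance $\Delta$ of every member of $P$. Here $C$ is an absolute constant.*

We apply Theorem 9 to the violation patterns $(\mathbf 1[\langle w,z\rangle\le0])_z$ for $w\in\mathbb R^d$. Their VC dimension is at most $d$.

### B.2 From leave-one-out bounds to PAC bounds

The next lemma combines the argument of Aden-Ali et al. (2023) with validation, as in Pabbaraju (2026). We include the proof because our labels and learners are both random.

**Lemma 10.**

*(a) Given a distribution over predictors with mean error at most $\epsilon$, one can use $O(\log(1/\delta)/\epsilon)$ examples to select one with error at most $8\epsilon$, with probability at least $1-\delta$.*

*(b) Given a learner with leave-one-out bound or mistake bound $K$, one can use $O((K+\log(1/\delta))/\epsilon)$ examples to obtain one of its outputs with error at most $\epsilon$, with probability at least $1-\delta$.*

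*Both statements also hold if errors are counted only on a fixed known set of examples.*

**Proof.** (a) Draw $\lceil\log_2(2/\delta)\rceil$ predictors. By Markov's inequality, one of them has error at most $2\epsilon$, except with probability $\delta/2$. Return the best one on a validation sample. By Chernoff's bound, except with probability $\delta/2$, that predictor has empirical error at most $4\epsilon$, and all those with error above $8\epsilon$ have empirical error above $4\epsilon$.

(b) Draw $2n$ examples. For $n<t\le2n$, let $a_t$ be the probability, over the learner's randomness, that it errs on example $t$ when trained on the preceding ones. Let $b_t$ be the expectation of $a_t$ given the preceding examples.

We claim that $\mathbb E\exp(\sum_t a_t)\le e^{2K}$. For a mistake bound this is immediate. For a leave-one-out bound, condition on the multiset of the first $t$ examples and on all later examples. This determines $a_{t+1},\dots,a_{2n}$. By exchangeability, $a_t$ has conditional mean at most $K/t\le K/n$. The claim follows by applying $e^a\le1+2a$, for $a\in[0,1]$, successively at $t=n+1,\dots,2n$.

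Similarly, $e^{-a}\le1-a/2$ gives $\mathbb E\exp\big(\sum_t(b_t/2-a_t)\big)\le1$. By Markov's inequality, with probability at least $1-2\delta$,
$$\frac1n\sum_tb_t\le\frac{4K+4\ln(1/\delta)}{n}.$$
The left side is the mean error of the learner trained on a random prefix. Apply (a) and rescale $\epsilon$ and $\delta$. ∎

## C The hard families

### C.1 Common tools

A *gadget* is a feature map together with finitely many $k$-realizable distributions $\mathcal D_j$, their witnesses $u_j$, and a *padding vector* $z_0$ satisfying $\langle u_j,z_0\rangle\ge1$ for all $j$. It is *$(n_0,\eta)$-hard* if, for uniformly random $j$, every learner that sees fewer than $n_0$ examples has error at least $\eta$ with probability at least $3/4$. Hardness for proper learners is defined in the same way.

We sometimes specify an example by its bag $Z$. This means a new instance on which the correct label has feature vector $0$ and the other labels have feature vectors $-z$, for $z\in Z$. All bags are brought to a common size by adding copies of $z_0$. This does not affect the witnesses, and it cannot reduce the violations of any vector.

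**Lemma 11.** *Suppose that a gadget is $(n_0,\eta)$-hard and that $\epsilon\le\eta/4$. Then $b$ copies of it, placed in orthogonal subspaces, give a problem that needs more than $bn_0\eta/(16\epsilon)$ examples. The same holds for proper learners.*

**Proof.** Give the copies disjoint instance sets and independent uniform indices $j$. Give each copy probability $4\epsilon/(\eta b)$, and put the remaining probability on a bag of padding vectors. The concatenation of the $b$ witnesses is a witness.

Suppose that $m\le bn_0\eta/(16\epsilon)$. By Markov's inequality, a given copy receives fewer than $n_0$ examples with probability at least $3/4$. The other copies carry no information about its index. So the error within this copy is at least $\eta$ with probability at least $9/16$. It follows that, with probability at least $5/12>\delta$, this happens in more than a quarter of the copies. The total error then exceeds $\epsilon$. ∎

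**Lemma 12.** *Let $j$ be uniform in $[n]$, where $n\ge600$. Suppose that each independent observation equals $i$ with probability $p\le1/2$, for every $i\ne j$, and is otherwise blank. From at most $(\ln n)/(4p)$ observations, $j$ can be guessed with probability at most $1/4$.*

**Proof.** Let $U$ be the number of unobserved indices other than $j$. Since $1-p\ge e^{-2p}$, we have $\mathbb EU\ge(n-1)/\sqrt n\ge24$. The indicators that sum to $U$ are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. The posterior of $j$ is uniform on the unobserved indices. The probability of success is therefore at most
$$\mathbb E\frac1{U+1}\le\Pr\left(U\le\frac{\mathbb EU}2\right)+\frac2{\mathbb EU}\le\frac6{\mathbb EU}\le\frac14.\qquad∎$$

A *star* of size $n\ge2$ consists of vectors $z_0,\dots,z_n$ and $u_1,\dots,u_n$ such that
$$\langle u_j,z_j\rangle\le-1,\qquad\langle u_j,z_i\rangle\ge1\quad(0\le i\le n,\ i\ne j).$$
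We use two realizations.

- *In dimension $3$.* Let $\phi_i=2\pi i/n$ and $\cos(2\pi/n)<c<1$. Take $z_0=(0,0,1)$, $z_i=(-\cos\phi_i,-\sin\phi_i,c)$, and let $u_j$ be a large multiple of $(\cos\phi_j,\sin\phi_j,1)$.
- *With a margin.* For orthonormal $e_0,\dots,e_n$, take $z_0=e_0/2$, $z_i=(e_0+e_i)/2$ and $u_j=2e_0-4e_j$. Then $\|z_i\|\le1$ and $\|u_j\|^2=20$.

Stars also justify the claim about the $k$-DS dimension in the introduction. Take $k$ instances and $k+1$ labels, with $\Psi(x,i)=z_i$. Every labeling omits some label $j$, and is then $k$-realized by $u_j$. So all of $[k+1]^k$ is realizable in dimension $3$. Taking $\lfloor d/3\rfloor$ orthogonal copies gives $k$-DS dimension at least $k\lfloor d/3\rfloor$.

### C.2 Two gadgets for all learners

**Gadget 1.** Take a star of size $4\ell$ and one instance, with $\Psi(x,i)=-z_i$. Under $\mathcal D_j$ the label is $j$, which $u_j$ ranks first with margin at least $2$. Without examples, a list contains $j$ with probability at most $1/4$. So the gadget is $(1,1)$-hard.

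**Gadget 2.** Let $h\ge2g$ be an integer, and suppose that $n=\lfloor k/h\rfloor+1\ge600$. Take one instance and $k+h$ labels, divided into $n$ groups with sizes in $[h,2h)$. Labels in group $i$ have feature vector $z_i$, from a star of size $n$. Under $\mathcal D_j$, choose a group other than $j$ uniformly, and then a uniform label in it. Under $u_j$ this label beats all of group $j$ with margin at least $2$. At most $k-1$ other labels remain, so $u_j$ is a witness.

Any list omits at least $k+h-\ell\ge h/2$ labels, and at most one group contains more than half of the omitted labels. Unless that group is $j$, at least $h/4$ omitted labels lie outside group $j$. Each of them has probability at least $1/(2hn)$. So a list with error below $1/(8n)$ identifies $j$. By Lemma 12, the gadget is $\left(\frac{(n-1)\ln n}{4},\frac1{8n}\right)$-hard.

### C.3 Two gadgets for proper learners

**Gadget 3.** Suppose that $q=\lfloor\log_2(1/\gamma)\rfloor\ge32$. Take a star of size $2^q$, indexed by $\{0,1\}^q$. Define the following bags.

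- $Z_*$ has $\ell$ members of the form $-z_i$, with each $i$ used at least $g$ times. This is possible because $2^qg\le\ell$.
- For $a\in[q]$ and $\sigma\in\{0,1\}$, the bag $Z_{a,\sigma}$ has $\ell$ copies of every $z_i$ with $i_a\ne\sigma$.

The distribution $\mathcal D_j$ gives probability $1/2$ to $Z_*$, and $1/(2q)$ to each $Z_{a,j_a}$. The vector $u_j$ has margin at least $1$ on all of $Z_{a,j_a}$, and on all but at most $\ell-g=k-1$ members of $Z_*$. So it is a witness.

Consider the output $w$ of a proper learner. If $w$ errs on $Z_*$, its error is at least $1/2$. Otherwise $\langle w,z_i\rangle<0$ for some $i$. Fix the first such $i$. Then $w$ errs on $Z_{a,j_a}$ whenever $i_a\ne j_a$. After fewer than $q/2$ examples, at least $q/2$ bits of $j$ are still uniform and independent of $i$. By Hoeffding's inequality, at least $q/8$ of them differ from the corresponding bits of $i$, with probability at least $1-e^{-q/16}\ge3/4$. So the gadget is $(q/2,1/16)$-hard for proper learners.

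**Gadget 4.** Let $k\ge2$, $r=\lceil\ell/(k-1)\rceil$ and $N\ge600$. Write vectors of $\mathbb R^{2r+1}$ as $w=(w_0,\dots,w_{2r})$. The witnesses are
$$u_j=(1,t_j,\dots,t_j^{2r}),\qquad t_j=2^{8j},\quad j\in[N],$$
and the padding vector is $(1,0,\dots,0)$. Rapidly growing configurations of this kind are familiar from lower bounds for weak nets (Bukh et al., 2011).

For $a\in[2r-1]$ and integers $\alpha<\beta$, define $z(a,\alpha,\beta)$ by
$$\langle w,z(a,\alpha,\beta)\rangle=w_{a+1}-(2^\alpha+2^\beta)w_a+2^{\alpha+\beta}w_{a-1}.$$
At $u_j$ this equals $t_j^{a-1}(t_j-2^\alpha)(t_j-2^\beta)$. Hence
$$u_j\text{ violates }z(a,\alpha,\beta)\iff 8j\in[\alpha,\beta].\tag{2}$$
There are three kinds of bags.

- $Z_0$ has $\ell$ copies of each of the vectors representing the functionals $w_0$, $\;w_a-2^7w_{a-1}$ and $2^{8N+1}w_{a-1}-w_a$, for $a\in[2r]$.
- For $j\in[N]$, the bag $Z_j$ has $\ell$ copies of $z(a,8j-7,8j+7)$ for each $a\in[2r-1]$.
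- Let $\xi=(\xi_1,\dots,\xi_{2r})$ be integers in $[7,8N]$ with $\xi_{a+1}\ge\xi_a+4$ for all $a$. The bag $Z_\xi$ has $k-1$ copies of $z(2b-1,\,\xi_{2b-1}-1,\,\xi_{2b}+2)$ for each $b\in[r]$.

The number of bags is $F\le(9N)^{2r}$. Let $\mathcal D_j$ be uniform on all bags except $Z_j$. The vector $u_j$ violates nothing in $Z_0$ and, by (2), nothing in $Z_i$ for $i\ne j$. The $r$ intervals that define $Z_\xi$ are disjoint, so $v(u_j,Z_\xi)\le k-1$. Thus $u_j$ is a witness for $\mathcal D_j$.

**Claim.** *Every $w$ violates at least $\ell$ members of some bag.*

**Proof.** We may assume that $w$ violates nothing in $Z_0$. Its coordinates are then positive, and $\xi_a=\lfloor\log_2(w_a/w_{a-1})\rfloor$ lies in $[7,8N]$ for every $a\in[2r]$. If $\alpha\le\xi_a-1$ and $\beta\ge\xi_{a+1}+2$, then
$$\frac{\langle w,z(a,\alpha,\beta)\rangle}{w_a}\le2^{\beta-1}-2^\alpha-2^\beta+2^{\beta-1}<0.\tag{3}$$
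If $\xi_{a+1}\ge\xi_a+4$ for all $a$, then (3) gives $v(w,Z_\xi)\ge r(k-1)\ge\ell$.

Otherwise $\xi_{a+1}\le\xi_a+3$ for some $a$. Put $j=\lceil(\xi_a-2)/8\rceil\in[N]$. Then $8j-7\le\xi_a-1$ and $8j+7\ge\xi_a+5\ge\xi_{a+1}+2$. So (3) gives $v(w,Z_j)\ge\ell$. ∎

By the claim, a vector with error below $1/(F-1)$ under $\mathcal D_j$ errs on $Z_j$ and on no other bag. It therefore identifies $j$. By Lemma 12, the gadget is $\left(\frac{(F-1)\ln N}{4},\frac1{F-1}\right)$-hard for proper learners.

## D Proofs

### D.1 The lower bounds in Theorems 1, 2 and 7

Gadgets 1–3 use only stars. We may therefore take $b=\lfloor d/3\rfloor$ copies of them in dimension $d$, or $b=\lfloor R/20\rfloor$ copies under the margin condition.

*All learners.* Gadget 1 and Lemma 11 give the bound $\Omega(b/\epsilon)$. Next, give one copy of Gadget 1 probability $2\epsilon$, and put the rest on a padding bag. The error exceeds $\epsilon$ with probability at least $\frac34(1-2\epsilon)^m$. This gives the bound $\Omega(\log(1/\delta)/\epsilon)$.

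Let $\tau=\max\{\gamma,\epsilon\}$. The preceding bounds suffice unless $\tau$ is below a small absolute constant. In that case, use Gadget 2 with $h=\lceil64\tau\ell\rceil$. Since $\tau\ell\ge g\ge1$, we have $2g\le h\le65\tau\ell$. Also $k>\ell/2$. Therefore
$$600\le\frac1{130\tau}\le n\le\frac1{32\tau}\le\frac1{32\epsilon}.$$
Lemma 11 applies and gives $\Omega(b\log(1/\tau)/\epsilon)$. This proves the lower bounds in Theorem 2 and in the first part of Theorem 7.

*Proper learners.* If $\gamma\le2^{-32}$, Gadget 3 and Lemma 11 give $\Omega(b\log(1/\gamma)/\epsilon)$. Otherwise Gadget 1 suffices. Together with the bound involving $\delta$, this proves the lower bounds in the second parts of Theorems 1 and 7.

For the third part of Theorem 1, we may assume that $\ln(1/\epsilon)\ge Cr$ for a large constant $C$, since otherwise Gadget 1 suffices. Use Gadget 4 with $N=\lfloor(4\epsilon)^{-1/(2r)}/9\rfloor$. Then $N\ge600$, $\;\ln N\ge\ln(1/\epsilon)/(4r)$ and $F\le1/(4\epsilon)$. Lemma 11, with $\lfloor d/(2r+1)\rfloor$ copies, gives $\Omega(d\log(1/\epsilon)/(r^2\epsilon))$. ∎

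### D.2 Proof of Theorem 6

For a bag $Z$, the set $G(Z)=\{w:v(w,Z)<k\}$ is open and invariant under positive scaling. So is its convex hull $H(Z)$. Let $Q(Z)$ be the set of centers of open unit balls contained in $H(Z)$. This set is closed and convex. For a realizable sample, a large multiple of the witness lies in every $Q(Z_i)$.

Let $\hat w$ be the shortest vector in $\bigcap_iQ(Z_i)$. The learner outputs $\hat w$ if $\hat w\ne0$. If $\hat w=0$, then every $H(Z_i)$ equals $\mathbb R^d$, and the learner outputs a fixed nonzero vector.

In both cases the output is a nonzero member of every $H(Z_i)$. By Carathéodory's theorem for cones, it is a positive combination of at most $d$ members of $G(Z_i)$. Any vector that it violates is violated by one of these. So it violates at most $d(k-1)<\ell$ members of $Z_i$, and it makes no error on the sample.

Apply Helly's theorem to the sets $Q(Z_i)$ and the open ball $\{w:\|w\|<\|\hat w\|\}$. It shows that at most $d$ of the sets $Q(Z_i)$ already have $\hat w$ as their shortest common vector. Removing any other example leaves the output unchanged. The learner thus has leave-one-out bound $d$, and Lemma 10 completes the proof. ∎

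### D.3 The upper bounds in Theorem 7

We describe an online learner that maintains a finite weighted collection of vectors. Initially the collection consists of the vector $0$, with weight $1$. The learner draws $w$ in proportion to its weight and predicts $\mathrm{Top}_\ell(w,\cdot)$.

When a bag $Z$ arrives, every $w$ with $v(w,Z)\ge\ell$ is replaced by $\ell$ children $w+z$, one for each of $\ell$ members $z$ of $Z$ that $w$ violates. Each child receives a $1/(2\ell)$ fraction of its parent's weight. If $a_t$ is the probability of error in round $t$, the total weight is multiplied by $1-a_t/2$.

Call a member of the collection *valid* if every update $z$ in its history satisfies $\langle w^*,z\rangle\ge1$. Since $\|z\|\le2$, a valid $w$ obtained by $s$ updates has $\|w\|^2\le4s$ and $\langle w^*,w\rangle\ge s$. Hence $s\le4R$.

At least $g=\gamma\ell$ children of a valid vector are valid. So the sum of $(\text{weight})\cdot(2/\gamma)^{s}$ over the valid vectors never decreases. Its initial value is $1$, so the total weight is always at least $(\gamma/2)^{4R}$. It follows that
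$$\sum_ta_t\le8R\ln(2/\gamma).$$
Lemma 10 now gives the upper bound for proper learners. Lengthening and then trimming the lists, exactly as in Section 3.4, gives the upper bound for all learners. ∎
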